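# A FULL-NEWTON STEP ALGORITHM FOR CONVEX QUADRATIC PROGRAMS WITH INTEGER MATRICES: $O(n^{3/2}(n+\log D))$ ITERATIONS FOR EVERY $b$ AND $c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs in $n$ variables whose constraint matrix and Hessian are integral, and whose Karush–Kuhn–Tucker matrix has subdeterminants bounded by a known number $D$. The right-hand side $b$ and the linear cost $c$ are arbitrary real vectors. We show that $O(n^{3/2}(n+\log D))$ full-Newton steps, with a polynomial amount of pre- and postprocessing, give an exact optimal solution or show that there is none. The bound involves no accuracy parameter and no starting point. It is a factor $n$ below the bound obtained from the rounding theorem of Frank and Tardos. The saving comes from a new version of that theorem, in which the rounded vector has entries of $O(k^2+k\log N)$ bits instead of $O(k^3+k^2\log N)$.

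*Key words and phrases.* Convex quadratic programs; interior point methods; full-Newton step; lattice basis reduction; complexity of algorithms.

## 1. INTRODUCTION

We are concerned with the convex quadratic program (CQP)

$$(P)\qquad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$

and with its dual

$$(DP)\qquad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$

The matrix $A$ has size $m\times n$ with $m\le n$, and $Q$ is symmetric positive semidefinite.

Achache and Goutali [1] proved that a full-Newton step method, started near the central path at parameter $\mu_0$, reaches duality gap $\epsilon$ in

$$O\Big(\sqrt n\,\log\frac{(n+1)\mu_0}{\epsilon}\Big)\tag{1}$$

iterations. Bounds of this type go back to [13, 15]. When an exact solution is wanted, the logarithm in (1) grows with the encoding length of $b$ and $c$. For real $b$ and $c$, (1) gives no finite bound. Reducing the cost of each digit, as is done for linear optimization (LO) in [12], leaves this dependence in place.

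The search for bounds independent of $b$ and $c$ began with Tardos [16].

- For LO, the method of Vavasis and Ye [17] takes $O(n^{3.5}\log(\bar\chi+n))$ iterations, where $\bar\chi$ is a condition number of $A$. Dadush, Huiberts, Natura and Végh [5] reduced this to $O(n^{2.5}\log n\,\log(\bar\chi^*+n))$, with a scaling-invariant $\bar\chi^*\le\bar\chi$. See also [6].
- Tardos's theorem has been extended to strictly convex [9] and to separable [4] quadratic programs.
- For general CQP with integral $A$ and $Q$, one can first round $b$ and $c$ by the theorem of Frank and Tardos [8] and then apply (1). This takes $O(n^{5/2}(n+\log D))$ iterations, where $D$ bounds the subdeterminants of the Karush–Kuhn–Tucker (KKT) matrix.
- Strongly polynomial algorithms for LO have recently been announced. The one in [18] takes $O(nm^2+m^{50})$ operations.

In this paper we show that, for integral $A$ and $Q$, a known bound $D$, and arbitrary real $b$ and $c$,

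$$O\big(n^{3/2}(n+\log D)\big)\tag{2}$$

full-Newton steps suffice for an exact solution (Theorem 3.2). Neither an interior point nor a rank condition is assumed. If the entries of $A$ and $Q$ have $\tau$ bits, then (2) is $O(n^{5/2}(\tau+\log n))$. In terms of $n$ and $\tau$, the route through [8] gives $O(n^{7/2}(\tau+\log n))$, and the bound of [5] for LO has one further logarithmic factor. To our knowledge, (2) is new even for LO.

The result has two limitations. First, the factor $\sqrt n$ per digit is unchanged, so (2) improves on (1) only when the logarithm in (1) exceeds the order of $n(n+\log D)$. Second, the bounds of [5, 17] apply to real matrices, and they can be smaller than (2) when $\bar\chi^*$ is much smaller than $D$.

The new ingredient is Theorem 3.1. Given $q\in\mathbb R^k$ and $N\ge2$, it computes an integral vector $\hat q$ such that $\xi^T\hat q$ and $\xi^Tq$ have the same sign for every integral $\xi$ of norm at most $N$. The entries of $\hat q$ have $O(k^2+k\log N)$ bits, against $O(k^3+k^2\log N)$ in [8]. Vectors with $O(k\log(kN))$ bits are known to exist (see [7]), but the existence proof does not give a polynomial algorithm.

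Frank and Tardos solve up to $k$ successive approximation problems and pay for each one separately. We keep a single lattice basis, reduce it as in [14] while the precision increases, and charge the whole computation to one determinant. Discarding a last basis vector whose Gram–Schmidt length is large is an idea of Håstad, Just, Lagarias and Schnorr [10]. Gradual reduction with a determinant potential is used by van Hoeij and Novocin [11]. We combine these with an amplification step that shortens empty ranges of scales without changing any relevant sign. The interior point part is classical, and we prove it for completeness.

Section 2 describes the algorithm, Section 3 contains its analysis, and Section 4 concludes.

Products, quotients and square roots of vectors are taken coordinatewise. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The all-ones vector is $e$, and $\lfloor\cdot\rceil$ rounds each coordinate to a nearest integer. An *operation* is an addition, subtraction, multiplication, division, comparison, or rounding of a real number to an integer. We will bound the magnitude of every number that is rounded.

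## 2. A FULL-NEWTON STEP ALGORITHM FOR CQP WITH INTEGER MATRICES

The following assumptions are in force from now on.

- $A\in\mathbb Z^{m\times n}$ with $m\le n$, and $Q\in\mathbb Z^{n\times n}$ is symmetric positive semidefinite.
- $b\in\mathbb R^m$ and $c\in\mathbb R^n$ are arbitrary.
- An integer $D\ge1$ is given that bounds the absolute value of every subdeterminant of $\begin{pmatrix}Q&A^T\\A&0\end{pmatrix}$. Hadamard's inequality always supplies one.

Put $k=n+2m\le3n$ and

$$M=\begin{pmatrix}Q&-A^T&A^T\\A&0&0\\-A&0&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\\b\end{pmatrix}.$$

With $u=(x,y^+,y^-)$ and $y=y^+-y^-$, the KKT conditions of $(P)$ and $(DP)$ become the linear complementarity problem

$$\mathrm{LCP}(q):\qquad w=Mu+q,\qquad u\ge0,\quad w\ge0,\quad uw=0 .$$

Here $z$ is the first block of $w$. Thus $(P)$ has an optimal solution if and only if $\mathrm{LCP}(q)$ is solvable.

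We have $u^TMu=x^TQx\ge0$. A square submatrix of $M$ either has two opposite rows or columns, or is a submatrix of the KKT matrix up to signs and permutations. Hence $D$ also bounds the subdeterminants of $M$.

Write the equations of $\mathrm{LCP}(q)$ as $Ca=q$, with $C=(-M\ \ I)$ and $a=(u,w)$. A *basis* is a set $\beta$ of $k$ linearly independent columns of $C$. Its *basic solution* has $a_\beta=C_\beta^{-1}q$ and is zero elsewhere. The plan is to replace $q$ by a short integral vector $\hat q$, find a basis that solves $\mathrm{LCP}(\hat q)$, and evaluate that basis at $q$.

**Rounding the data.** The rounding procedure works for any $q\in\mathbb R^k$ and any integer $N\ge2$. It maintains

- a vector $g\in\mathbb R^k$ and a threshold $t>0$;
- a unimodular matrix $H=(h_1,\dots,h_k)$;
- the number $r$ of *active* columns $h_1,\dots,h_r$.

Let $V$ be the span of the active columns, and let $p$ be the orthogonal projection of $g$ onto $V$ for the usual inner product. Lattice reduction is done in the Euclidean norm

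$$|\xi|^2=\frac{\|\xi\|^2}{N^2}+\frac{(g^T\xi)^2}{t^2}.$$

We write $\gamma_i$ for the distance, in this norm, from $h_i$ to the span of $h_1,\dots,h_{i-1}$. The corresponding Gram–Schmidt coefficients are $\nu_{ij}$. Set

$$\Gamma=3\cdot2^k,\qquad R=kN\Gamma .$$

To avoid square roots, for $p\ne0$ let $s(p)$ be the least positive integer multiple of $\|p\|_\infty$ that is at least $\|p\|$. Then $\|p\|\le s(p)\le2\|p\|$.

**The artificial problem.** Given $\hat q\in\mathbb Z^k$, we use a construction in the manner of [13]. Put

$$K=k+1,\qquad \bar D=k^2D,\qquad \rho=kD\max\{1,\|\hat q\|_\infty\},\qquad \sigma=8k^2D\rho,$$

$$\bar M=\begin{pmatrix}M&e\\-e^T&0\end{pmatrix},\qquad \bar q=\begin{pmatrix}\hat q\\K\rho\end{pmatrix}.$$

The artificial problem is

$$\bar w=\bar M\bar u+\bar q,\qquad \bar u\ge0,\quad\bar w\ge0,\quad \bar u\bar w=0.\tag{3}$$

The matrix $\bar M$ satisfies $\bar u^T\bar M\bar u\ge0$. Expansion along its last row and column shows that its subdeterminants are at most $\bar D$ in absolute value.

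At a strictly feasible point and for $\mu>0$, the Newton direction solves

$$\Delta\bar w=\bar M\Delta\bar u,\qquad \bar w\,\Delta\bar u+\bar u\,\Delta\bar w=\mu e-\bar u\bar w .\tag{4}$$

Proximity to the central path is measured by $\delta(\bar u\bar w;\mu)=\|\bar u\bar w/\mu-e\|$.

**Purification.** Let $a\ge0$ solve a system of linear equations, and let $f$ be a linear form with nonnegative coefficients. Suppose the columns in the support of $a$ are dependent. Choose a nonzero kernel vector $d$ supported on them, with $f(d)\le0$ and with a negative entry. This is possible because $f(d)<0$ forces a negative entry, and either sign is allowed when $f(d)=0$. Move along $d$ until a coordinate of $a$ vanishes, and repeat.

We call this *purifying $a$ with respect to $f$*. The result is a nonnegative solution supported on independent columns. Its support lies inside the original support, and $f$ has not increased. For our systems the cost is $O(k^4)$ operations.

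### 2.1. Algorithms

```
Input: q in R^k and an integer N ≥ 2 (if q = 0, return 0).
begin
  g := q/(N s(q));  t := 1;  H := I;  r := k;  T := 0;
  while p ≠ 0 do                                        (one round)
    (a) if N‖p‖ < t/8 then g := g − p + t p/(4 N s(p));
    (b) t := t/2;  T := T + 1;
    (c) LLL-reduce h_1, ..., h_r in the norm |·|;
    (d) while r ≥ 1 and γ_r² > 2 do r := r − 1;
  end
  S := 2^(T+1) R^(k+1);
  return q̂ := (H^T)^(−1) ⌊S H^T g⌉;
end
```
Fig. 1. Algorithm 2.1 (rounding)

```
Input: A, Q, b, c and D.
begin
  compute q̂ by Algorithm 2.1 with N := (k+1)D;
  ū := (ρe, σ);  w̄ := M̄ū + q̄;  μ := ρσ;  θ := 1/(6⌈√K⌉);
  while μ > 1/(2 K² D̄²) do
    μ := (1 − θ)μ;
    solve (4) and set ū := ū + Δū,  w̄ := w̄ + Δw̄;
  end
  let J contain, for each i, the index of a smaller one of ū_i, w̄_i;
  purify (ū, w̄) with respect to the sum of the coordinates in J;
  if ū_K > 0 then report that (P) has no optimal solution;
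  else
    delete the last coordinates of ū and w̄;
    purify the result in the system Ca = q̂ with respect to f = 0;
    extend its support to a basis β;
    return the basic solution of β for the original vector q;
end
```
Fig. 2. Algorithm 2.2

Algorithm 2.1 does not read the entries of $A$ or $Q$. Its output can be used for all matrices of the same size that satisfy the bound $D$.

## 3. COMPLEXITY ANALYSIS

We first analyze the rounding procedure, and then the Newton steps.

In step (c) we use the following form of the algorithm of Lenstra, Lenstra and Lovász. Start with $i=2$. Size-reduce $h_i$ against $h_{i-1},\dots,h_1$. If $\gamma_i^2+\nu_{i,i-1}^2\gamma_{i-1}^2<\frac34\gamma_{i-1}^2$, exchange $h_{i-1}$ and $h_i$ and set $i:=\max\{2,i-1\}$. Otherwise increase $i$. Stop when $i>r$. The next lemma collects standard properties, which hold for any Euclidean norm; see [14, Section 1].

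**Lemma 3.1.** *The reduction uses unimodular column operations and has these properties.*

1. *On termination, $|\nu_{ij}|\le\frac12$ for $j<i$, and $\gamma_{i-1}^2\le2\gamma_i^2$.*
2. *The number $\max_i\gamma_i$ never increases, and $\gamma_1\cdots\gamma_r$ is unchanged.*
3. *Size reduction changes no $\gamma_i$. An exchange of $h_{i-1}$ and $h_i$ multiplies $\gamma_1\cdots\gamma_{i-1}$ by at most $\sqrt3/2$, and leaves all other products $\gamma_1\cdots\gamma_j$ unchanged.*
4. *A run with $E$ exchanges takes $O(k^3+k^2E)$ operations.*

We also need a formula for the products of the $\gamma_i$. For $j\le r$, let $H_j=(h_1,\dots,h_j)$, and let $p_j$ be the orthogonal projection of $g$ onto the range of $H_j$. The Gram matrix of $H_j$ in the norm $|\cdot|$ is $N^{-2}H_j^TH_j+t^{-2}H_j^Tgg^TH_j$. The determinant formula for a rank-one update gives

$$(N^j\gamma_1\cdots\gamma_j)^2=\det(H_j^TH_j)\Big(1+\frac{N^2\|p_j\|^2}{t^2}\Big)\ \ge\ 1 .\tag{5}$$

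The inequality holds because $H_j$ is integral and has full column rank.

When step (a) changes $g$, it multiplies $p$, and hence each $p_j$, by the factor $t/(4Ns(p))>1$. After such a change,

$$t/8\le N\|p\|\le t/4 .\tag{6}$$

In particular, $N\|p\|\ge t/8$ holds at the start of every step (b).

The next lemma shows that the basis stays short.

**Lemma 3.2.** *Throughout Algorithm 2.1, $\gamma_i\le\Gamma$ for $i\le r$. At the end of every round, all columns of $H$ satisfy $\|h_i\|\le R$.*

*Proof.* At the start of each round we have $\gamma_i\le2^k$ for $i\le r$. In the first round this holds because $\|g\|\le1/N$ and $t=1$, so that $|h_i|\le1$. In later rounds, step (d) has ensured $\gamma_r^2\le2$, and Lemma 3.1(1) gives $\gamma_i^2\le2^{r-i+1}\le2^k$.

Suppose that step (a) changes $g$. By (6), the new norm of any $\xi\in V$ satisfies
$$|\xi|^2\le\tfrac{17}{16}\|\xi\|^2/N^2 .$$
So norms on $V$ grow by a factor of at most $\sqrt{17/16}$. Step (b) at most doubles them. Each $\gamma_i$ is a distance to a subspace, so these two steps multiply it by less than $3$. Steps (c) and (d) do not increase the maximum. This proves the first assertion.

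After step (c), every active column satisfies $|h_i|^2\le\sum_{j\le i}\gamma_j^2\le k\Gamma^2$. Hence $\|h_i\|\le N\sqrt k\,\Gamma\le R$. Inactive columns are never changed again. $\square$

The following estimate is the source of the improvement. It bounds the total number of halvings of $t$ over all values of $r$ together.

**Lemma 3.3.** *Algorithm 2.1 stops after $T$ rounds, where $2^T\le R^{31k}$.*

*Proof.* Consider
$$\Psi=\gamma_1\cdots\gamma_r\;\Gamma^{\,k-r}.$$
Initially $\Psi\ge N^{-k}$ by (5). At all times $\Psi\le\Gamma^k$ by Lemma 3.2.

Step (a) does not decrease $\Psi$, by (5) with $j=r$. Step (c) leaves it unchanged. Each decrement of $r$ in step (d) replaces a factor $\gamma_r\le\Gamma$ by $\Gamma$.

At the start of step (b), put $\alpha=N\|p\|/t\ge1/8$. By (5), this step multiplies $\Psi$ by
$$\sqrt{\frac{1+4\alpha^2}{1+\alpha^2}}\ \ge\ \sqrt{\frac{68}{65}}\ >\ 2^{1/31}.$$
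After $T$ rounds we therefore have $2^{T/31}\le(N\Gamma)^k\le R^k$. $\square$

We now show that the relevant signs are preserved, with a margin that allows the final rounding.

**Lemma 3.4.** *Let $g$ and $V$ have their final values. Then $\|g\|\le1$. Moreover, every $\xi\in\mathbb Z^k$ with $\|\xi\|\le N$ satisfies one of the following:*

1. *$\xi\in V$ and $q^T\xi=g^T\xi=0$;*
2. *$g^T\xi$ has the sign of $q^T\xi$, and $|g^T\xi|>2^{-T-1}$.*

*Proof.* By (6), step (a) at threshold $t$ changes $g$ by at most $t/(4N)$ in norm. The thresholds halve from round to round. Hence all changes made from a moment when the threshold is $t$ add up to at most $t/(2N)$. In particular, the final vector satisfies $\|g\|\le3/(2N)\le1$.

As long as $\xi\in V$, we have $g^T\xi=p^T\xi$, and step (a) multiplies this number by a positive factor. So $g^T\xi$ is a positive multiple of $q^T\xi$ during that time. If $\xi$ never leaves $V$, then the stopping condition $p=0$ gives the first alternative.

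Otherwise, $\xi$ leaves $V$ at some decrement of $r$ in step (d), say at threshold $t$. Since $H$ is unimodular, just before this decrement $\xi$ is an integral combination of $h_1,\dots,h_r$, and the coefficient of $h_r$ is nonzero. Thus
$$|\xi|^2\ge\gamma_r^2>2 .$$
As $\|\xi\|\le N$, it follows that $|g^T\xi|>t$. All later changes of $g$ alter $g^T\xi$ by at most $t/2$. The sign is therefore preserved, and the final absolute value exceeds $t/2\ge2^{-T-1}$. $\square$

The next lemma bounds the work.

**Lemma 3.5.** *Algorithm 2.1 takes $O(k^4\log R)$ operations. Every number that it rounds has absolute value at most $R^{O(k)}$. If $q$ is rational, all intermediate numbers have encoding length polynomial in that of $q$ and in $\log N$.*

*Proof.* Consider
$$\Theta=\prod_{j=1}^{r}\big(N^j\gamma_1\cdots\gamma_j\big).$$
By (5), each factor is at least $1$, and initially each factor is at most $\sqrt2$. By (5) and (6), steps (a) and (b) together multiply each factor by less than $3$. Step (d) only deletes factors. Each exchange multiplies $\Theta$ by at most $\sqrt3/2$. Hence the total number of exchanges is $O(kT)$.

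Projections and Gram matrices cost $O(k^3)$ operations per round. By Lemma 3.1(4), the total cost is $O(k^3T)$. This is $O(k^4\log R)$ by Lemma 3.3.

Next we bound the rounded numbers. Whenever a size reduction begins, $|h_i|\le\sqrt k\,\Gamma$. Indeed, either $h_i$ has been size-reduced in the current round, or its norm was at most $\sqrt k\,2^k$ at the start of the round. By (5) and Lemma 3.2, $\gamma_j\ge R^{-k}$. Thus $|\nu_{ij}|\le R^{k+1}$ at that moment.

The vectors $h_1,\dots,h_{i-1}$ are already size-reduced. So each of the at most $k$ subtractions at most doubles $\max_j|\nu_{ij}|$, and the rounded coefficients are at most $R^{O(k)}$. The same bound holds for the entries of $SH^Tg$, by Lemmas 3.2–3.4.

Finally, let $q$ be rational, and let $P_V$ be the orthogonal projector onto $V$. The entries of $H$ are at most $R^{O(k)}$, so $P_V$ has polynomial encoding length. The vector $p$ is always a positive multiple of $P_Vq$. Hence the vector added in step (a) equals
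$$\frac{t\,P_Vq}{4N\,s(P_Vq)},$$
which has polynomial encoding length. The vector subtracted in step (a) is the image under $P_V$ of the previously added vector, or of the initial $g$ if there is none. So $g$ is always a sum of at most $2T+1$ vectors of polynomial encoding length. The numbers $\gamma_i^2$ and $\nu_{ij}$ are quotients of minors of the Gram matrix, and they too have polynomial encoding length. $\square$

In particular, each rounding can be replaced by $O(k\log R)$ bisection steps, and the number of operations remains polynomial in $k$ and $\log N$. We obtain the rounding theorem.

**Theorem 3.1.** *Let $q\in\mathbb R^k$ and let $N\ge2$ be an integer. In $O(k^4(k+\log N))$ operations, Algorithm 2.1 computes $\hat q\in\mathbb Z^k$ such that*
$$\|\hat q\|\le(3kN2^k)^{34k}$$
*and*
$$\operatorname{sign}(\xi^T\hat q)=\operatorname{sign}(\xi^Tq)\qquad\text{for all }\xi\in\mathbb Z^k\text{ with }\|\xi\|\le N .$$

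*Proof.* We may assume $q\ne0$. The vector $\hat q$ is integral because $H$ is unimodular. By Lemma 3.2 and Hadamard's inequality, the entries of $H^{-1}$ are at most $R^{k-1}$ in absolute value. Therefore
$$N\|\hat q-Sg\|\le N\cdot kR^{k-1}\cdot\tfrac12\sqrt k\le\tfrac12R^{k+1}.\tag{7}$$

Let $\xi$ be integral with $\|\xi\|\le N$. In the second case of Lemma 3.4 we have $|Sg^T\xi|>R^{k+1}$. By (7), $\xi^T\hat q$ then has the sign of $g^T\xi$, which is the sign of $q^T\xi$.

In the first case, $\xi$ is a combination of the active columns. For each active column, $p=0$ gives
$$h_i^T\hat q=\lfloor S\,h_i^Tg\rceil=0 .$$
Thus $\xi^T\hat q=0=\xi^Tq$.

Finally, (7) and Lemmas 3.3 and 3.4 give
$$\|\hat q\|\le2S\le4R^{32k+1}\le R^{34k}.$$
The operation count is that of Lemma 3.5. $\square$

**Remark 3.1.** For $k\ge2$ and $N\ge2^k$, the number of bits in Theorem 3.1 is optimal up to a constant factor. Take $q_i=(N-1)^{i-1}$. Testing with the first unit vector forces $\hat q_1\ge1$. Testing with the vector having $N-1$ in position $i$ and $-1$ in position $i+1$ forces $\hat q_{i+1}=(N-1)\hat q_i$. Hence $\hat q_k\ge(N-1)^{k-1}$.

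We return to the quadratic program, with $N=(k+1)D$. Say that a basis *solves* an LCP if its basic solution is nonnegative and complementary.

**Lemma 3.6.** *The problems $\mathrm{LCP}(q)$ and $\mathrm{LCP}(\hat q)$ are solved by the same bases. Each of them is solvable if and only if such a basis exists. All entries of basic solutions for $\hat q$ are at most $\rho$ in absolute value.*

*Proof.* Each subdeterminant of $C$ is $0$, $\pm1$, or a subdeterminant of $M$ up to sign. A basic variable equals $\xi^Tq/\det C_\beta$, where $\xi$ is a row of the adjugate of $C_\beta$. This row is integral and $\|\xi\|_\infty\le D$, so $\|\xi\|\le N$.

By Theorem 3.1, the basic solutions for $q$ and $\hat q$ have the same sign pattern. Nonnegativity and complementarity depend only on this pattern, which proves the first assertion.

Purifying any solution with respect to $f=0$ gives a solution supported on independent columns. These columns extend to a basis, since $C$ has rank $k$. This proves the second assertion.

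The third follows from $|\xi^T\hat q|\le kD\|\hat q\|_\infty$ and $|\det C_\beta|\ge1$. $\square$

The next lemma is the usual short-step estimate, as in [1, 13, 15].

**Lemma 3.7.** *All Newton steps of Algorithm 2.2 are well defined. Every iterate is strictly feasible and satisfies $\delta(\bar u\bar w;\mu)\le\frac14$.*

*Proof.* At the starting point $\bar w_K=\rho$. For $i\le k$,
$$|\bar w_i-\sigma|=|\rho(Me)_i+\hat q_i|\le2kD\rho=\frac{\sigma}{4k}.$$
So this point is strictly feasible, and $\delta(\bar u\bar w;\rho\sigma)\le\sqrt k/(4k)\le\frac14$.

Suppose that $\delta\le\frac14$ before an update of $\mu$. After the update,
$$\delta\le\frac{\frac14+\theta\sqrt K}{1-\theta}\le\frac{5/12}{5/6}=\frac12 .$$
System (4) has a unique solution, because $\operatorname{diag}(\bar w/\bar u)+\bar M$ has a positive definite symmetric part. Put
$$v=\sqrt{\bar u\bar w/\mu},\qquad d_u=v\,\Delta\bar u/\bar u,\qquad d_w=v\,\Delta\bar w/\bar w .$$
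Then $d_u+d_w=v^{-1}-v$ and $\mu\,d_ud_w=\Delta\bar u\,\Delta\bar w$. Also $d_u^Td_w=\Delta\bar u^T\bar M\Delta\bar u/\mu\ge0$. Consequently
$$\|d_ud_w\|\le\frac{\|d_u\|^2+\|d_w\|^2}{2}\le\frac{\|v^{-1}-v\|^2}{2}\le\frac{\delta^2}{2(1-\delta)}\le\frac14 .$$

For $0\le\alpha\le1$,
$$(\bar u+\alpha\Delta\bar u)(\bar w+\alpha\Delta\bar w)=(1-\alpha)\bar u\bar w+\alpha\mu\,(e+\alpha d_ud_w)>0 .$$
No coordinate vanishes along the step, so the new point is strictly feasible. Taking $\alpha=1$ shows that its proximity is $\|d_ud_w\|\le\frac14$. $\square$

It remains to justify the last part of Algorithm 2.2.

**Lemma 3.8.** *The first purification produces a solution of (3). It has $\bar u_K=0$ if and only if $\mathrm{LCP}(\hat q)$ is solvable.*

*Proof.* When the loop ends, Lemma 3.7 gives $\bar u_i\bar w_i\le5\mu/4$ for every $i$. The sum of the coordinates in $J$ is therefore at most
$$K\sqrt{5\mu/4}\le\frac{\sqrt{5/8}}{\bar D}<\frac1{\bar D}.$$
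Purification does not increase this sum, and it produces a nonnegative basic solution of $\bar w-\bar M\bar u=\bar q$. Since $\bar q$ is integral, Cramer's rule shows that each nonzero coordinate of that solution is at least $1/\bar D$. So all coordinates in $J$ vanish, and we have a solution of (3).

If $\bar u_K=0$, deleting the last coordinates gives a solution of $\mathrm{LCP}(\hat q)$.

Conversely, suppose that $\mathrm{LCP}(\hat q)$ is solvable. By Lemma 3.6 it has a solution $(u^*,w^*)$ with $e^Tu^*\le k\rho$. Then
$$\bar u^*=(u^*,0),\qquad \bar w^*=(w^*,\,K\rho-e^Tu^*)$$
solves (3), and $\bar w_K^*>0$. We have
$$0\le(\bar u-\bar u^*)^T(\bar w-\bar w^*)=-\bar u^T\bar w^*-\bar w^T\bar u^*\le-\bar u_K\bar w_K^* .$$
Hence $\bar u_K=0$. $\square$

We can now state the main result.

**Theorem 3.2.** *Let $A\in\mathbb Z^{m\times n}$ with $m\le n$, and let $Q\in\mathbb Z^{n\times n}$ be symmetric positive semidefinite. Let $D\ge1$ be a given integer bound on the absolute values of the subdeterminants of the KKT matrix. For every $b\in\mathbb R^m$ and $c\in\mathbb R^n$, Algorithm 2.2 either returns exact optimal solutions of $(P)$ and $(DP)$, or correctly reports that $(P)$ has no optimal solution. It performs*
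$$O\big(n^{3/2}(n+\log D)\big)$$
*full-Newton steps. All its other work takes $O(n^4(n+\log D))$ operations.*

*Proof.* If the algorithm reports that there is no optimal solution, then $\mathrm{LCP}(\hat q)$ is unsolvable by Lemma 3.8. So is $\mathrm{LCP}(q)$, by Lemma 3.6.

Otherwise, the second purification yields a basis that solves $\mathrm{LCP}(\hat q)$. By Lemma 3.6, the same basis solves $\mathrm{LCP}(q)$. Its basic solution satisfies the KKT conditions of $(P)$ and $(DP)$.

Since $\ln(1-\theta)\le-\theta$, the number of Newton steps is at most
$$\Big\lceil6\lceil\sqrt K\rceil\,\ln\big(2K^2\bar D^2\rho\sigma\big)\Big\rceil .$$
Theorem 3.1 with $N=(k+1)D$ gives $\log\rho=O(k(k+\log D))$. The same bound holds for $\log\sigma$ and $\log\bar D$. Since $k\le3n$, the iteration bound follows.

The remaining work consists of Algorithm 2.1, two purifications and the final basis computation. Its cost follows from Theorem 3.1. $\square$

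With fast linear algebra [2, 3], system (4) can be solved in $O(n^{2.5})$ operations. The entire algorithm then takes $O(n^4(n+\log D))$ operations.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, the following hold.*

1. *If the entries of $A$ and $Q$ are at most $2^\tau$ in absolute value, with $\tau\ge1$, then $O(n^{5/2}(\tau+\log n))$ full-Newton steps suffice for an exact solution.*
2. *If, in addition to the assumptions of Theorem 3.2, $A$ has full row rank and a starting point as in [1] is given, then duality gap at most $\epsilon$ is reached in*
$$O\Big(\sqrt n\,\min\Big\{\log\frac{(n+1)\mu_0}{\epsilon},\ n(n+\log D)\Big\}\Big)$$
*full-Newton steps.*

*Proof.* For the first statement, Hadamard's inequality permits $D=(2n2^{\lceil\tau\rceil})^{2n}$. For the second, run the algorithm of [1] or Algorithm 2.2, whichever has the smaller bound. $\square$

## 4. CONCLUSION AND FUTURE WORKS

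For convex quadratic programs with integral matrices and a known subdeterminant bound $D$, the logarithm in the full-Newton step bound can be capped at $O(n(n+\log D))$. This holds for all real $b$ and $c$, and the resulting solution is exact. The cap is a factor $n$ below the one supplied by the Frank–Tardos theorem.

Two questions remain open. The term $n^{5/2}$ in the iteration bound comes from the exponential approximation factor of lattice reduction, and one may ask for $O(n^{3/2}\log(nD))$ iterations with polynomial preprocessing. It would also be of interest to replace $D$ by a condition number that is defined for real matrices.
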